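# A Short Convergence Proof of Stochastic Smoothed Gradient Descent Ascent for Federated Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Huang, Zhang and Shen proved that their algorithm FESS-GDA finds an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point of a federated nonconvex-PL minimax problem with $O(\kappa^2m^{-1}\epsilon^{-4})$ samples per client and, under full participation, $O(\kappa\epsilon^{-2})$ communication rounds. We give a short, self-contained proof of this theorem, including partial participation, with the same assumptions, step sizes and initial gap. Earlier analyses track the saddle point of a moving proximal subproblem. We instead evaluate the primal function at a running average of the iterates and bound its change by Jensen's inequality. No minimax equality, dual error bound or sensitivity estimate for solution maps is needed.

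## 1 INTRODUCTION

Smoothed gradient descent ascent adds to the objective a quadratic term that pulls the minimizing variable toward an average of its past values (Zhang et al., 2020). Under the Polyak–Łojasiewicz (PL) condition in the maximizing variable, this change improves the known dependence on the condition number $\kappa$ (J. Yang et al., 2022). The main theorem of Shen et al. (2024, Theorem 3.1) shows that the improvement survives local updates, heterogeneous data and client sampling.

The algorithm is simple, but its analysis is long. It treats the method as an inexact proximal point iteration, so it must control how the exact proximal solution moves and how far the iterates lag behind it. This leads us to ask: **Can the theorem be proved without tracking the solution of the proximal minimax problem?** We show that it can. Table 1 compares the two proofs.

**Table 1:** Ingredients of the nonconvex-PL theorem. Lemma numbers in the middle column refer to Shen et al. (2024).

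| Ingredient | Shen et al. (2024) | This paper |
|---|---|---|
| Lipschitz bounds for three solution maps | Lemma B.1 (quoted) | not used |
| Minimax equality for the proximal problem | used in Lemmas C.4, D.1 | not used |
| Descent estimate for the Moreau envelope | Lemmas C.4, C.5 | replaced by Jensen's inequality |
| Dual error bound | Lemma D.1 | not used |
| Smoothness of the dual function | quoted in Lemma C.3 | one-sided bound, proved directly |
| Client drift | recursion over local steps | one self-bounding inequality |
| Number of lemmas | 13 | 4, all proved here |

### 1.1 Problem Setting

A server and $M$ clients aim to solve
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}\Big\{f(x,y)=\frac1M\sum_{i=1}^M f_i(x,y)\Big\}.$$
Client $i$ can access $f_i$ only through stochastic gradients $\nabla f_i(x,y;\xi)$. In each round, $m\le M$ clients take part.

### 1.2 Contributions

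- We use a potential function containing the primal function $\Phi=\max_y f(\cdot,y)$ at a running average of the iterates, in place of the Moreau envelope of $\Phi$. This term is controlled by one elementary inequality (Lemma B.1), which is also our only use of the PL condition.
- We obtain both cases of Theorem 3.1 of Shen et al. (2024) from a single descent estimate. The proof relies only on textbook facts about smooth and convex functions.

The theorem and the algorithm are due to Shen et al.; our contribution is the proof. We do not revisit their results for other function classes or their post-processing step for stationarity of $\Phi$.

### 1.3 Related Works

**Smoothed gradient descent ascent.** Building on Zhang and Luo (2020), Zhang et al. (2020) analyzed the method through the potential $V=\hat f-2\Psi+2P$, whose terms are defined in Section 3.1. J. Yang et al. (2022) used $V$ for centralized stochastic nonconvex-PL problems. Their proof and its federated extension by Shen et al. (2024) are the closest earlier work. The same potential appears in the high-probability analysis of Laguel et al. (2024) and in the unified nonconvex-concave analysis of Li et al. (2026). We keep the part $\hat f-2\Psi$, which is due to this line of work, and replace $P$. Pan and Li (2026) showed that linear dependence on $\kappa$ is optimal for deterministic nonconvex-PL problems.

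**Weak convexity.** Jin et al. (2020) and Lin et al. (2020) used the facts that $\Phi$ is weakly convex and that $\nabla_xf(x,y)$ is an approximate subgradient of $\Phi$ with error $\Phi(x)-f(x,y)$. They combined these with the Moreau envelope argument of Davis and Drusvyatskiy (2019). Lemma B.1 applies the same two facts directly to an averaging step. We are not aware of an earlier analysis of smoothed gradient descent ascent along these lines.

**Federated minimax.** Earlier nonconvex guarantees include those of Deng and Mahdavi (2021), Sharma et al. (2022) and H. Yang et al. (2022). Splitting the aggregated gradient error into noise and client drift is standard (e.g., Karimireddy et al., 2020), as is the use of a virtual sequence in the analysis (e.g., Stich, 2019).

## 2 PRELIMINARIES

**Notations.** All norms are Euclidean. We write $w=(x,y)$, $\Phi(x)=\max_yf(x,y)$ and $\Phi^*=\inf_x\Phi(x)$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

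The assumptions are those of Shen et al. (2024).

**Assumption 2.1 (Lipschitz smooth).** Each $f_i$ is differentiable, and $\|\nabla f_i(x,y)-\nabla f_i(x',y')\|\le l(\|x-x'\|+\|y-y'\|)$ for all $x,x',y,y'$.

**Assumption 2.2 (Bounded variance).** For all $i$ and $w$, a fresh sample $\xi$ gives $\mathbb E\nabla f_i(w;\xi)=\nabla f_i(w)$ and $\mathbb E\|\nabla f_i(w;\xi)-\nabla f_i(w)\|^2\le\sigma^2$, where $\sigma>0$.

**Assumption 2.3 (Bounded heterogeneity).** For all $i$ and $w$, $\|\nabla f_i(w)-\nabla f(w)\|\le\sigma_G$.

**Assumption 2.4.** $\Phi^*>-\infty$.

**Definition 2.1 (Stationarity).** A point $w$ is $(\epsilon_1,\epsilon_2)$-stationary for $f$ if $\|\nabla_xf(w)\|\le\epsilon_1$ and $\|\nabla_yf(w)\|\le\epsilon_2$.

As in Shen et al. (2024), the guarantee is in mean square and averaged over the rounds. Equivalently, it holds in mean square for an iterate drawn uniformly from $w_0,\dots,w_{T-1}$.

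## 3 FESS-GDA

### 3.1 Algorithm

**Algorithm 1** (FESS-GDA of Shen et al., 2024, unconstrained case). Start from any $x_0,y_0,z_0$. For $t=0,\dots,T-1$:

1. The server draws a uniformly random set $S_t$ of $m$ clients.
2. Each client $i\in S_t$ sets $w^1_{t,i}=w_t$. For $k=1,\dots,K$, it draws a fresh sample $\xi^k_{t,i}$ and computes
$$x^{k+1}_{t,i}=x^k_{t,i}-\eta_{x,l}\nabla_xf_i(w^k_{t,i};\xi^k_{t,i}),\qquad y^{k+1}_{t,i}=y^k_{t,i}+\eta_{y,l}\nabla_yf_i(w^k_{t,i};\xi^k_{t,i}).$$
3. The server computes
$$\begin{aligned}
x_{t+1}&=x_t+\frac{\eta_{x,g}}m\sum_{i\in S_t}(x^{K+1}_{t,i}-x_t)-\eta_{x,l}\eta_{x,g}Kp\,(x_t-z_t),\\
y_{t+1}&=y_t+\frac{\eta_{y,g}}m\sum_{i\in S_t}(y^{K+1}_{t,i}-y_t),\\
z_{t+1}&=z_t+\beta(x_{t+1}-z_t).
\end{aligned}$$

The communication complexity is $T$ and the per-client sample complexity is $KT$. We take $p=2l$ and define
$$\hat f(x,y,z)=f(x,y)+l\|x-z\|^2,\qquad \Psi(y,z)=\min_x\hat f(x,y,z),\qquad U=\hat f-2\Psi .$$
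For every $y$, the function $\hat f(\cdot,y,z)$ is $l$-strongly convex. Hence so is its maximum over $y$, and the minima defining $\Psi$ and
$$P(z)=\min_x\{\Phi(x)+l\|x-z\|^2\}$$
are attained. We need $P$ only to express the initial gap used by Shen et al.,
$$\Delta=U(x_0,y_0,z_0)+2P(z_0)-\Phi^*.$$

### 3.2 Convergence

**Assumption 3.1 (PL condition in $y$).** For every $x$ the maximum defining $\Phi(x)$ is attained. For some $\mu>0$ and all $x,y$,
$$\|\nabla_yf(x,y)\|^2\ge2\mu\,[\Phi(x)-f(x,y)].$$

We put $\kappa=l/\mu$. As usual $\kappa\ge1$; this is automatic unless $f$ is independent of $y$.

**Theorem 3.1** (Shen et al., 2024). *Let Assumptions 2.1–2.4 and 3.1 hold. With the parameters given in Appendix D, Algorithm 1 finds an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point of $f$ using $O(\kappa^2m^{-1}\epsilon^{-4})$ samples per client. The number of communication rounds is*

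1. *$O(\kappa\epsilon^{-2})$ if $m=M$ or $\sigma_G=0$;*
2. *$O(\kappa^2m^{-1}\epsilon^{-4})$ if $m<M$ and $\sigma_G>0$.*

As in the original statement, $l,\sigma,\sigma_G,\Delta$ are treated as constants, and $\epsilon$ is small enough that $m=O(\kappa\epsilon^{-2})$. The latter convention is implicit in the original choice $K=\Theta(\kappa m^{-1}\epsilon^{-2})$. The formal bound in Appendix D needs neither convention.

We describe the idea here and give the full proof in the appendix. Weak convexity of $\Phi$ and the PL condition give
$$\Phi(\zeta+\beta(x-\zeta))-\Phi(\zeta)\le\beta\Big[\langle\nabla_xf(x,y),x-\zeta\rangle+l\|x-\zeta\|^2+\frac{\|\nabla_yf(x,y)\|^2}{2\mu}\Big].\tag{1}$$
The quadratic term has coefficient $l$, although the smoothness constant of $\Phi$ can be of order $\kappa l$.

Suppose that $\zeta=z$ and that $x$ minimizes $\hat f(\cdot,y,z)$. Then $\nabla_xf(x,y)=-2l(x-z)$, and the first two terms in the bracket add up to $-l\|x-z\|^2$. So averaging decreases $\Phi$ itself, up to a multiple of $\beta\|\nabla_yf\|^2/\mu$. The update of $(x,y)$ is approximately a gradient descent step on $U$, and it pays for this error when $\beta$ is a small multiple of $\mu$ times the step size in $y$.

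We therefore use the potential
$$W_t=U(x_t,y_t,z_t)+16\,Q_t,\qquad Q_t=\Phi(\zeta_t)+2l\|\zeta_t-z_t\|^2,\tag{2}$$
where $\zeta_t$ is a running average that appears only in the analysis:
$$\zeta_{t+1}=\zeta_t+\beta(x_t-\zeta_t).\tag{3}$$
Using $\zeta_t$ rather than $z_t$ keeps every gradient at time $t$. It also leaves $\zeta_0$ free, which lets us recover the gap $\Delta$.

## 4 CONCLUSION

The nonconvex-PL guarantee for FESS-GDA follows from Jensen's inequality for $\Phi$, a quadratic upper bound for $U$, and a bound on the aggregated gradient error. The proximal minimax problem is used only to define the initial gap and to start the virtual sequence.

---

# Supplementary Material

Appendix A fixes notation, Appendix B proves three independent lemmas, Appendix C combines them into a descent estimate, and Appendix D proves the theorem. Assumptions 2.1–2.4 and 3.1 hold throughout.

## A Notations

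Define the effective step sizes
$$a=K\eta_{x,l}\eta_{x,g},\qquad b=K\eta_{y,l}\eta_{y,g},\qquad \tau_x=Kl\eta_{x,l},\qquad \tau_y=Kl\eta_{y,l},$$
and the error levels
$$\tilde\sigma^2=\frac{\sigma^2}{mK}+\frac{2(M-m)}{mM}\sigma_G^2,\qquad \lambda=(\tau_x+\tau_y)(\sigma+\sigma_G).$$
We assume
$$p=2l,\quad 0<a\le\frac1{1000\,l},\quad b=\frac a{256},\quad \beta=\frac{b\mu}{80000},\quad \tau_x^2\le\frac{\beta}{12288\,al},\quad \tau_y^2\le\frac b{3072\,a}.\tag{4}$$
All of these conditions appear in the formal theorem of Shen et al. (2024), whose $\eta_x,\eta_y$ are $a/K,b/K$. They imply $\beta\le1/100$ and $\tau_x+\tau_y\le1/2$.

Within round $t$ we drop the index $t$ from the iterates, and $\mathbb E_t$ denotes expectation given all earlier rounds. Put
$$r=x-z,\qquad g=\nabla_x\hat f(x,y,z)=\nabla_xf(w)+2lr,\qquad h=\nabla_yf(w),$$
$$D_t=a\|g\|^2+b\|h\|^2+\beta l\|r\|^2.$$
Since $\beta\le b\mu\le al$, the quantity $D_t$ controls stationarity:
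$$\|\nabla_xf(w)\|^2+\kappa\|h\|^2\le2\|g\|^2+8l^2\|r\|^2+\kappa\|h\|^2\le\frac{8l}\beta D_t.\tag{5}$$

The average of the $mK$ stochastic gradients of the round equals $\nabla f(w)+n+e$, where the noise $n=(n_x,n_y)$ and the drift $e=(e_x,e_y)$ are
$$\begin{aligned}
n&=\frac1m\sum_{i\in S}[\nabla f_i(w)-\nabla f(w)]+\frac1{mK}\sum_{i\in S}\sum_{k=1}^K[\nabla f_i(w_i^k;\xi_i^k)-\nabla f_i(w_i^k)],\\
e&=\frac1{mK}\sum_{i\in S}\sum_{k=1}^K[\nabla f_i(w_i^k)-\nabla f_i(w)].
\end{aligned}$$
With $s=x_{t+1}-x$ and $q=y_{t+1}-y$, one round of Algorithm 1 reads
$$s=-a(g+n_x+e_x),\qquad q=b(h+n_y+e_y),\qquad z_{t+1}-z=\beta(r+s).\tag{6}$$

## B Preliminary Lemmas

**Lemma B.1 (Averaging).** *Inequality (1) holds for all $x,\zeta,y$ and all $\beta\in[0,1]$.*

**Proof.** The function $\Phi+\frac l2\|\cdot\|^2$ is a maximum of convex functions, so it is convex. Jensen's inequality gives
$$\Phi(\zeta+\beta(x-\zeta))-\Phi(\zeta)\le\beta\Big[\Phi(x)-\Phi(\zeta)+\frac l2\|x-\zeta\|^2\Big].$$
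By the PL condition and the $l$-smoothness of $f(\cdot,y)$,
$$\Phi(x)\le f(x,y)+\frac{\|\nabla_yf(x,y)\|^2}{2\mu},\qquad \Phi(\zeta)\ge f(\zeta,y)\ge f(x,y)-\langle\nabla_xf(x,y),x-\zeta\rangle-\frac l2\|x-\zeta\|^2 .$$
Substituting these two bounds proves (1). ∎

The next lemma says that passing from $\hat f$ to $U$ reverses the gradient in $\omega=(y,z)$, up to a small error. It is a one-sided form of the familiar smoothness of the dual function.

**Lemma B.2 (Upper bound for $U$).** *For every $(x,\omega)$ there is a vector $\chi$ with $\|\chi\|\le6\|\nabla_x\hat f(x,\omega)\|$ such that, for all $s$ and $\nu$,*
$$U(x+s,\omega+\nu)-U(x,\omega)\le\langle\nabla_x\hat f(x,\omega),s\rangle-\langle\nabla_\omega\hat f(x,\omega)-\chi,\nu\rangle+3l\|s\|^2+18l\|\nu\|^2 .$$

**Proof.** The function $\hat f$ is $6l$-smooth, since $f$ is $\sqrt2\,l$-smooth and $l\|x-z\|^2$ is $4l$-smooth. Also, $\nabla_\omega\hat f=(\nabla_yf(x,y),\,2l(z-x))$ is $3l$-Lipschitz in $x$. Let $u$ minimize the $l$-strongly convex function $\hat f(\cdot,\omega)$. For every $x'$,
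$$\begin{aligned}
\hat f(x',\omega+\nu)&\ge\hat f(x',\omega)+\langle\nabla_\omega\hat f(x',\omega),\nu\rangle-3l\|\nu\|^2\\
&\ge\Psi(\omega)+\tfrac l2\|x'-u\|^2+\langle\nabla_\omega\hat f(u,\omega),\nu\rangle-3l\|x'-u\|\|\nu\|-3l\|\nu\|^2\\
&\ge\Psi(\omega)+\langle\nabla_\omega\hat f(u,\omega),\nu\rangle-\tfrac{15}2l\|\nu\|^2 .
\end{aligned}$$
The last line is therefore a lower bound for $\Psi(\omega+\nu)$. Subtract twice this bound from
$$\hat f(x+s,\omega+\nu)\le\hat f(x,\omega)+\langle\nabla\hat f(x,\omega),(s,\nu)\rangle+3l(\|s\|^2+\|\nu\|^2).$$
This gives the claim with $\chi=2[\nabla_\omega\hat f(x,\omega)-\nabla_\omega\hat f(u,\omega)]$. By strong convexity, $\|\chi\|\le6l\|x-u\|\le6\|\nabla_x\hat f(x,\omega)\|$. ∎

**Lemma B.3 (Noise and drift).** *Under (4),*
$$\mathbb E_tn=0,\qquad \mathbb E_t\|n\|^2\le\tilde\sigma^2,\qquad a\,\mathbb E_t\|e\|^2\le\tfrac1{12}D_t+12a\lambda^2 .$$

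**Proof.** The first part of $n$ is the mean of $m$ vectors sampled without replacement from $M$ vectors that sum to zero and have norm at most $\sigma_G$. It vanishes if $m=M$. Otherwise it has mean zero and second moment at most $\frac{M-m}{m(M-1)}\sigma_G^2\le\frac{2(M-m)}{mM}\sigma_G^2$. Given $S$, the second part of $n$ is an average of $mK$ martingale differences, each with second moment at most $\sigma^2$. These are orthogonal to one another and to the first part, which proves the claims about $n$.

For the drift, condition also on $S$ and write $\|X\|_{L^2}=(\mathbb E_t[\|X\|^2\mid S])^{1/2}$. Let
$$\rho=\max_{i\in S,\ k\le K}\|\nabla f_i(w_i^k)-\nabla f_i(w)\|_{L^2}.$$
This is finite by Assumptions 2.1 and 2.2, and $\|e\|_{L^2}\le\rho$. Every stochastic gradient of the round is within $L^2$-distance $\sigma+\rho+\sigma_G$ of $\nabla f(w)$. Each $w_i^k$ is reached from $w$ in fewer than $K$ steps, so Assumption 2.1 and the triangle inequality give
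$$\rho\le\tau_x\|\nabla_xf(w)\|+\tau_y\|h\|+(\tau_x+\tau_y)(\sigma+\rho+\sigma_G).$$
Since $\tau_x+\tau_y\le\frac12$, we get $\rho\le2(\tau_x\|\nabla_xf(w)\|+\tau_y\|h\|+\lambda)$. Squaring and using (4) and (5),
$$a\rho^2\le\frac{\beta}{1024\,l}\|\nabla_xf(w)\|^2+\frac b{256}\|h\|^2+12a\lambda^2\le\Big(\frac1{128}+\frac1{256}\Big)D_t+12a\lambda^2 .\qquad∎$$

## C Intermediate Lemma for the Potential Function

**Lemma C.1.** *Under (4), for any starting point $\zeta_0$, the potential (2) satisfies*
$$\mathbb E_tW_{t+1}\le W_t-\tfrac14D_t+12a\,(la\tilde\sigma^2+\lambda^2).$$

**Proof.** *Change in $Q$.* Let $\delta=\zeta-z$, so that $x-\zeta=r-\delta$. Since $\nabla_xf(w)=g-2lr$,
$$\begin{aligned}
\langle\nabla_xf(w),x-\zeta\rangle+l\|x-\zeta\|^2&=\langle g,r-\delta\rangle-l\|r\|^2+l\|\delta\|^2\\
&\le\tfrac1l\|g\|^2-\tfrac l2\|r\|^2+\tfrac{3l}2\|\delta\|^2 .
\end{aligned}$$
By (3) and (6), $\zeta_{t+1}-z_{t+1}=(1-\beta)\delta-\beta s$. By convexity, its squared norm is at most $(1-\beta)\|\delta\|^2+\beta\|s\|^2$. Combining these facts with Lemma B.1 and dropping the nonpositive multiple of $\|\delta\|^2$, we obtain
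$$Q_{t+1}-Q_t\le\beta\Big[-\frac l2\|r\|^2+\frac{\|g\|^2}l+\frac{\|h\|^2}{2\mu}+2l\|s\|^2\Big].\tag{7}$$

*Change in $U$.* Apply Lemma B.2 with $\nu=(q,\beta(r+s))$. Here $\nabla_\omega\hat f=(h,-2lr)$, and $\chi=(\chi_y,\chi_z)$ is determined by $(x,y,z)$ and satisfies $\|\chi\|\le6\|g\|$. By Young's inequality and $18\beta\le1$, the $z$-component of $\nu$ contributes
$$\begin{aligned}
\beta\langle2lr+\chi_z,r+s\rangle+18l\beta^2\|r+s\|^2&\le\beta\big[l\|r\|^2+\tfrac9l\|g\|^2+3l\|r+s\|^2\big]\\
&\le\beta\big[7l\|r\|^2+\tfrac9l\|g\|^2+6l\|s\|^2\big].
\end{aligned}$$
Add the remaining terms of Lemma B.2 and $16$ times (7). Since $25\beta/l\le a/100$, $8\beta/\mu\le b/100$ and $38\beta\le1$, we get
$$\begin{aligned}
W_{t+1}-W_t\le{}&\langle g,s\rangle-\langle h-\chi_y,q\rangle+4l\|s\|^2+18l\|q\|^2\\
&-\beta l\|r\|^2+\tfrac1{100}\big(a\|g\|^2+b\|h\|^2\big).
\end{aligned}\tag{8}$$

*Expectation.* Insert (6) into the first line of (8). The noise drops out of the two linear terms because $\mathbb E_tn=0$. What remains of them is bounded by
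$$\begin{aligned}
-a\langle g,g+e_x\rangle&\le-\tfrac a2\|g\|^2+\tfrac a2\|e_x\|^2,\\
-b\langle h-\chi_y,h+e_y\rangle&=\tfrac b2\big(-\|h\|^2+\|\chi_y\|^2+\|e_y\|^2-\|h-\chi_y+e_y\|^2\big)\\
&\le-\tfrac b2\|h\|^2+\tfrac{18}{256}a\|g\|^2+\tfrac a2\|e_y\|^2 .
\end{aligned}$$
Since $54b\le12a$ and $b\le a$, the quadratic terms satisfy
$$4l\|s\|^2+18l\|q\|^2\le12la\,\big(a\|g\|^2+b\|h\|^2+a\|e\|^2+a\|n\|^2\big).$$
Now $12la\le0.012$ and $\frac12-\frac{18}{256}-0.012-0.01>\frac13$. Therefore
$$\mathbb E_tW_{t+1}-W_t\le-\tfrac13D_t+a\,\mathbb E_t\|e\|^2+12la^2\,\mathbb E_t\|n\|^2 .$$
Lemma B.3 completes the proof. ∎

## D Nonconvex-PL

### Proof of Theorem 3.1

**Theorem 3.1 (formal statement).** *Let Assumptions 2.1–2.4 and 3.1 hold. There is an absolute constant $C$ such that, for all $K,T\ge1$, all $m\le M$ and all parameters satisfying (4),*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\|\nabla_xf(w_t)\|^2+\kappa\|\nabla_yf(w_t)\|^2\Big]\le C\kappa\Big(\frac\Delta{aT}+la\tilde\sigma^2+\lambda^2\Big).\tag{9}$$
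*In particular, take*
$$a=\min\Big\{\frac1{1000\,l},\ \sqrt{\frac{\Delta}{l\tilde\sigma^2T}}\Big\},\qquad \tau_x+\tau_y\le\frac{\epsilon}{\sqrt{2C\kappa}\,(\sigma+\sigma_G)},\tag{10}$$
*with $\Delta$ replaced by any positive number if it is zero. Then the left side of (9) is at most $\epsilon^2$ in each of the following cases:*

1. *$m=M$ or $\sigma_G=0$, with $K=\lceil\kappa\sigma^2m^{-1}\epsilon^{-2}\rceil$ and a suitable $T=O(\kappa\epsilon^{-2})$;*
2. *$m<M$ and $\sigma_G>0$, with $K=O(1)$ and a suitable $T=O(\kappa^2m^{-1}\epsilon^{-4})$.*

*In both cases $KT=O(\kappa^2m^{-1}\epsilon^{-4})$, with $O(\cdot)$ understood as in Section 3.2.*

Conditions (4) and (10) can always be met: choose the local rates small enough, and then choose the global rates to produce $a$ and $b$.

**Proof.** We first bound the range of the potential. For all $x,y,z,\zeta$,
$$U(x,y,z)\ge-\Psi(y,z)\ge-\hat f(\zeta,y,z)\ge-\Phi(\zeta)-l\|\zeta-z\|^2.\tag{11}$$
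Hence $W_t\ge15Q_t\ge15\Phi^*$ for every $t$.

Choose $\zeta_0$ to attain the minimum defining $P(z_0)$. Then (11) gives $U(x_0,y_0,z_0)\ge-P(z_0)$, so $P(z_0)-\Phi^*\le\Delta$. Also $Q_0=2P(z_0)-\Phi(\zeta_0)\le2P(z_0)-\Phi^*$. Therefore
$$W_0-15\Phi^*\le\Delta+30\,(P(z_0)-\Phi^*)\le31\Delta .$$

Taking expectations in Lemma C.1 and summing over $t$ yields
$$\frac1T\sum_{t=0}^{T-1}\mathbb ED_t\le\frac{124\Delta}T+48a\,(la\tilde\sigma^2+\lambda^2).$$
By (4), $8l/\beta$ is an absolute constant times $\kappa/a$. So (5) gives (9).

Under (10), the right side of (9) is at most
$$C\kappa\Big(\frac{1000\,l\Delta}T+2\tilde\sigma\sqrt{\frac{l\Delta}T}\Big)+\frac{\epsilon^2}2 .$$
This is at most $\epsilon^2$ once $T$ exceeds a large enough absolute constant times
$$\frac{\kappa l\Delta}{\epsilon^2}\Big(1+\frac{\kappa\tilde\sigma^2}{\epsilon^2}\Big).$$

In case 1, $\tilde\sigma^2=\sigma^2/(mK)\le\epsilon^2/\kappa$. Thus $T=O(\kappa\epsilon^{-2})$ suffices, and $KT=O(\kappa^2m^{-1}\epsilon^{-4})$.

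In case 2, $\tilde\sigma^2\le(\sigma^2+2\sigma_G^2)/m$. Thus $T=O(\kappa^2m^{-1}\epsilon^{-4})$ suffices, and $KT$ has the same order. ∎

**Remark D.1.** In case 1, (10) gives exactly the step size $\eta_x=\min\{1/(1000Kl),\ \sqrt{m\Delta}/(\sigma\sqrt{KTl})\}$ of Shen et al. (2024). In case 2 they take $a=\min\{1/(1000l),\ \sqrt{m\Delta}/(\sigma\sqrt{Tl})\}$. Substituting this value into (9) gives $O(\kappa/T+\kappa/\sqrt{mT}+\kappa\lambda^2)$, and hence the same complexities. The condition on the local rates in (10) is their requirement $\eta_{x,l},\eta_{y,l}=O(\epsilon/(\sqrt\kappa Kl))$, with $\sigma$ and $\sigma_G$ treated as constants.
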